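# Order-Optimal High-Probability Caching Regret on a Random Schedule Drawn in Advance

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache of size $C$ serves at most $N$ requests in each of $T$ slots and pays $K$ whenever it recomputes its contents. For fixed $C$, $N$ and $K>0$, deterministic update schedules incur regret plus computation cost of order $T^{2/3}$. We show that a schedule fixed before the first request can do much better if it is drawn at random and hidden from the adversary. Suppose the adversary observes the cache with a delay of $D$ slots, where $D=\infty$ is the oblivious case. Given these parameters and $\delta$, a variant of Follow-The-Perturbed-Leader (FTPL) keeps regret plus computation cost within**

$$\mathcal O\Big(\min\Big\{NT,\ \sqrt{(C+\ln(1/\delta))\,N(N+K)\,T}+KT/D\Big\}\Big)$$

**with probability $1-\delta$. For libraries of at least $2C$ files, $\delta<1/64$, and $K=0$ or $K\ge1$, no policy improves on this by more than a universal constant, even if it chooses its update times in response to the requests. For oblivious requests, we also treat hard update budgets and, in expectation, i.i.d. bunch sizes with a finite second moment.**

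***Index Terms*—Caching; Computational Cost; Random Schedules; High-Probability Regret**

## I. Introduction

A cache that is recomputed in every slot can achieve regret of order $\sqrt{CT}$ against adversarial requests, and this is optimal [2], [11]. Recomputation consumes resources, however, and an operator may need to reserve them ahead of time. Venkatesh, Chatterjee and Moharir [14] model this with predetermined update times and a charge for each update. They call the sum of regret and charges the *modified regret*. For $C=1$, constant $K$ and at most $N$ requests per slot, their main adversarial result (Theorem 2 there) bounds its expectation by $\mathcal O((NT)^{2/3})$. They ask for a lower bound and a policy that attains it.

The exponent $2/3$ is inherent in deterministic schedules. Faizal et al. [4] show that updating every $r$ requests gives regret of order $\sqrt{rT}$. Qiao and Wu [12] characterize the regret for experts on a given schedule by the Euclidean norm of its interval lengths. Update times generated by a Poisson process were introduced by Karimi et al. [7], whose tradeoff between regret and updates is weaker than that of the lazy algorithms below (see [13]).

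Lazy algorithms reach order $\sqrt T$ in expectation by letting the observed losses decide when to switch [5], [6], [13]. Mukhopadhyay and Sinha [9] prove such a bound for caching with a cost per fetched file. The closest high-probability result is that of Altschuler and Talwar [1], who obtain $\mathcal O(\sqrt{KT\log n\log(1/\delta)})$ for $n$ experts, switching cost $K\ge1$ and an oblivious adversary. In these algorithms the update times cannot be fixed ahead of the requests.

We show that fixing them ahead costs only a constant factor, for expected and for realized regret. Realized regret is the harder case. On a schedule with mean spacing $\tau$, a bad draw stays in the cache for about $\tau$ slots. This can produce fluctuations of order $\sqrt{T\tau}$ even when the expected regret is optimal (Proposition 1). We remove the harmful side of these fluctuations with updates designed to control the exponential moment of the regret.

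### A. Our Contributions

- We give a policy with a random schedule drawn in advance that satisfies the bound in the abstract (Theorem 1). For oblivious requests, the exponent of $T$ falls from $2/3$ to $1/2$. The bound holds with high probability, for every cache size, and does not depend on the library size.
- We prove matching lower bounds for all policies, under the restrictions in the abstract (Theorem 2). This answers both questions of [14] up to constants, once random schedules are allowed.
- For oblivious requests, we determine the optimal regret under a hard update budget (Theorem 3). We also improve the expected bound of [14] for Poisson arrivals from order $T^{2/3}$ to order $\sqrt T$ (Theorem 4).

## II. The Model

The library has $L$ files, and the cache state in slot $t\in\{1,\dots,T\}$ is
$$y_t\in\mathcal Y=\Big\{y\in\{0,1\}^L:\ \textstyle\sum_i y_i=C\Big\},\qquad C\ge1 .$$
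The vector $g_t\in\mathbb Z_+^L$ counts the requests for each file in slot $t$. There are $N_t=\|g_t\|_1$ requests and $\langle y_t,g_t\rangle$ hits. An update at the end of slot $t<T$ chooses $y_{t+1}$ using $g_1,\dots,g_t$. Without an update, $y_{t+1}=y_t$. As in [14], the charge is for recomputing the cache, and counting requests is free.

**File requests and arrivals:** The adversary knows the policy but not its random choices. A *$D$-delayed* adversary, with $D\in\{1,2,\dots\}\cup\{\infty\}$, chooses $g_t$ after seeing $y_1,\dots,y_{t-D}$ and the times of the updates that produced them. The case $D=\infty$ is the oblivious adversary of [14].

**Policies:** The *schedule* $\mathcal S$ is the set of slots that end with an update, and $U=|\mathcal S|$. A schedule is *prescribed* if it is drawn before slot 1 without reference to the requests. The deterministic schedules of [14] are a special case. All our upper bounds use prescribed schedules.

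**Regret:** The regret and modified regret are the random variables
$$R=\max_{y\in\mathcal Y}\sum_{t=1}^T\langle y,g_t\rangle-\sum_{t=1}^T\langle y_t,g_t\rangle,\qquad R_K=R+KU,$$
evaluated on the realized requests. The initial cache is not charged, since the benchmark also needs one. For $\delta\in(0,1)$ write
$$\Lambda=C+\ln(1/\delta),\qquad \Phi(x)=\sqrt{x\,N(N+K)\,T}.$$

We consider three settings. The parameters of each are known to the policy.

1. **Setting 1:** *Bounded bunches, cost per update.* Here $N_t\le N$, $K\ge0$, and the adversary is $D$-delayed.
2. **Setting 2:** *Bounded bunches, hard budget.* Here $N_t\le N$, the adversary is oblivious, and $U\le B$ must hold surely, for an integer $B\ge1$.
3. **Setting 3:** *Random bunches, cost per update.* The $N_t$ are i.i.d. with mean $\lambda>0$ and second moment $m_2<\infty$. The requested files are arbitrary, but the requests are independent of the policy's random choices.

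**The policy:** Put $v_t=g_t/N$, $V_t=\sum_{s<t}v_s$ and $v_{t,0}=1-\|v_t\|_1$. Fix $\varepsilon>0$, and let $\xi_0,\dots,\xi_L$ be independent exponential variables of rate $\varepsilon$. Write $\xi=(\xi_1,\dots,\xi_L)$, and let $\mathrm{top}(z)\in\mathcal Y$ select the $C$ largest coordinates of $z$. We use two distributions on $\mathcal Y$:

- $w_t$ is the law of $\mathrm{top}(V_t-\xi)$. This is FTPL [6] with the noise *subtracted* from the counts.
- $\rho_t$ is the law of $\mathrm{top}(V_{t+1}-\xi)$ conditioned on the event $A_t=\{\xi_i\le v_{t,i}\text{ for some }0\le i\le L\}$.

---

**Algorithm 1** FTPL with corrective updates

**Input:** $\varepsilon$, $N$, $D$. Set $\kappa=1-e^{-\varepsilon}$ and $\tau=\min\{D,\lceil1/\varepsilon\rceil\}$.

**Before slot 1:** Among the slots $t<T$, mark the multiples of $\tau$ as *periodic*. Independently mark each other slot as
- *conditioned*, with probability $\kappa$;
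- *two-draw*, with probability $\kappa\frac{1-\kappa}{1+\kappa}$;
- *idle*, with the remaining probability $\frac{1-\kappa}{1+\kappa}$.

Draw $y_1\sim w_1$.

**At the end of slot $t$,** using new randomness:
- *periodic:* draw $y_{t+1}\sim w_{t+1}$;
- *conditioned:* draw $y_{t+1}\sim\rho_t$;
- *two-draw:* draw $y',y''$ independently from $w_t$, and set $y_{t+1}=y'$ with probability $\langle y',v_t\rangle$ and $y_{t+1}=y''$ otherwise;
- *idle:* make no update.

---

Each update needs at most two top-$C$ selections and $\mathcal O(L)$ operations. To sample $\rho_t$, first draw the least index $J$ with $\xi_J\le v_{t,J}$, whose conditional law is
$$\mathbb P(J=j\mid A_t)=\kappa^{-1}e^{-\varepsilon\sum_{0\le i<j}v_{t,i}}\big(1-e^{-\varepsilon v_{t,j}}\big).$$
Given $J$, the $\xi_i$ are independent. They are shifted by $v_{t,i}$ for $i<J$, truncated to $[0,v_{t,J}]$ for $i=J$, and unchanged for $i>J$.

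## III. Results

We state the main upper bound first, then its converse and two extensions. The proofs are in the Appendix.

**Theorem 1.** *[Setting 1] For every $\delta\in(0,1)$, there is a policy with a prescribed schedule such that, against every $D$-delayed adversary, with probability at least $1-\delta$,*
$$R_K\le\min\{NT,\ 8\,\Phi(\Lambda)+KT/D\}.$$
*The policy never updates if the minimum is $NT$. Otherwise it is Algorithm 1 with $\varepsilon=\sqrt{\Lambda N/((N+K)T)}$. With $C$ in place of $\Lambda$ in the tuning, the same construction gives*
$$\mathbb E R_K\le\min\{NT,\ 4\,\Phi(C)+KT/D\}.$$

Consider the regime of [14]: $D=\infty$, $N=\mathcal O(T^{(1-\beta)/2})$, and constant $C$ and $K$. Theorem 2 of [14] gives $\mathcal O(T^{1-\beta/3})$, whereas Theorem 1 gives $\mathcal O(T^{1-\beta/2})$. This equals the rate obtained in [14] when computation is free. Long-term secrecy is not needed either: for constant $C,N,K,\delta$, the rate $\sqrt T$ holds as soon as $D\ge\sqrt T$.

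The two corrective updates play different roles. Conditioned updates alone would keep $y_t$ distributed exactly as $w_t$ (Lemma 1). They apply the splitting technique for Markov chains [10] to the residual sampling used by lazy algorithms [13]. Two-draw updates favor caches that did well in the last slot. Their rate is chosen so that the law of $y_t$, *reweighted exponentially by past misses*, stays dominated by a small multiple of $w_t$ (Lemma 3). This is the main new step, and the next result shows that it cannot be omitted.

**Proposition 1.** *Let $L=2$, $C=N=1$, $D=\infty$, $\varepsilon=1/\tau$ and $T=2n\tau$ for positive integers $n,\tau$. Treat the two-draw slots of Algorithm 1 as idle. There are universal constants $c,n_0>0$ and a request sequence such that $\mathbb P(R\ge c\sqrt{T\tau})\ge1/4$ whenever $n\ge n_0$.*

That variant makes at least $T/\tau-1$ updates. For $K\ge1$ and any such $\tau$, its modified regret is therefore $\Omega(T^{2/3})$ with constant probability.

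**Theorem 2.** *[Setting 1] Let $L\ge2C$, let $N$ be a positive integer, and let $\delta<1/64$.*

*(a) For every policy, some fixed request sequence gives $R_K\ge\frac1{50}\min\{NT,\Phi(\Lambda)\}$ with probability greater than $\delta$. Some fixed sequence gives $\mathbb ER_K\ge\frac1{10}\min\{NT,\Phi(C)\}$.*

*(b) If $K\ge1$ and $D\le T/2$, a $D$-delayed adversary forces $R_K\ge\frac1{16}\min\{NT,KT/D\}$ surely against every policy.*

*(c) For every policy with a deterministic schedule, some fixed sequence gives $\mathbb ER\ge\frac{NT}{16}\min\{1,\sqrt{C/(U+1)}\}$.*

Parts (a) and (b) allow update times that depend on the requests. When $D>T/2$, the term $KT/D$ is absorbed, because $\min\{NT,K\}\le\Phi(C)$. Hence, under the assumptions of Theorem 2 and for $K=0$ or $K\ge1$, the best guarantee at confidence $1-\delta$ is
$$\Theta\big(\min\{NT,\ \Phi(\Lambda)+KT/D\}\big),$$
and a prescribed schedule attains it. The same holds in expectation with $C$ in place of $\Lambda$.

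Part (c) is a version of the bounds in [4], [12], included for comparison. Adding $KU$ and minimizing over $U$ gives $\Omega(\min\{NT,(CK)^{1/3}(NT)^{2/3}\})$. So Theorem 2 of [14] has the optimal order among deterministic schedules, and randomizing the schedule is necessary to beat it.

**Theorem 3.** *[Setting 2] For every $\delta\in(0,1)$, a policy with a prescribed schedule and $U\le B$ satisfies, with probability at least $1-\delta$,*
$$R\le5N\sqrt{\Lambda T}+20N\Lambda T/B .$$
*Conversely, under the assumptions of Theorem 2, every policy with $U\le B$ has a fixed request sequence on which*
$$R\ge c\min\{NT,\ N\sqrt{\Lambda T}+N\Lambda T/B\}$$
*with probability greater than $\delta$, where $c>0$ is universal.*

With order $\sqrt T$ updates, Theorem 4 of [14] gives expected regret $\mathcal O(NT^{3/4})$. For constant $C$ and $\delta$, the same budget now gives $\mathcal O(N\sqrt T)$.

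**Theorem 4.** *[Setting 3] A policy with a prescribed schedule satisfies*
$$\mathbb ER_K\le9\sqrt{CT(m_2+K\lambda)}.$$

For Poisson arrivals this is $9\sqrt{C\lambda(1+\lambda+K)T}$, compared with order $(\lambda T)^{2/3}$ in Theorem 3 of [14].

**Remark.** Theorem 1 and the upper bound of Theorem 3 also hold for $n$ experts with gains in $[0,1]$, with $N=1$ and $C$ replaced by $1+\ln n$ (see Appendix B). For $K\ge1$ and $D=\infty$, this gives $\mathcal O(\sqrt{KT\log(en/\delta)})$ with switching times drawn in advance. The bound of [1] has the product $\log n\log(1/\delta)$ and uses loss-dependent switching times.

## IV. Conclusion

Committing to update times before seeing any request costs only a constant factor in modified regret, in expectation and at any given confidence level in the range of Theorem 2. This requires the times to be random and not revealed in advance. The $T^{2/3}$ rate of earlier analyses comes from the predictability of the schedule.

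Our policy is tuned to the horizon and the confidence level, and it may place two updates in consecutive slots. We do not address a required minimum spacing between updates, or the gap-dependent bounds that [14] obtains for stochastic file requests.

## Appendix: Proofs

### A. Analysis of Algorithm 1

The analysis allows any real vectors $g_t\ge0$ with $\|g_t\|_1\le N$. Put
$$\gamma_t(y)=\langle y,v_t\rangle\in[0,1],\qquad h_t=\sum_y w_t(y)\gamma_t(y).$$
The quantities $w_t,\rho_t,h_t$ are deterministic functions of $g_1,\dots,g_t$. Lemmas 1–3 concern a fixed request sequence.

**Lemma 1.** $w_{t+1}=(1-\kappa)w_t+\kappa\rho_t$.

*Proof.* Since $\sum_{i=0}^Lv_{t,i}=1$, we have $\mathbb P(A_t^c)=e^{-\varepsilon}=1-\kappa$. By memorylessness, the conditional law of $\xi-v_t$ given $A_t^c$ is the unconditional law of $\xi$. So, given $A_t^c$, the vector $V_{t+1}-\xi=V_t-(\xi-v_t)$ has the law of $V_t-\xi$. Splitting on $A_t$ proves the identity. ∎

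**Lemma 2.** $\sum_{t=1}^Th_t\ge\max_{y\in\mathcal Y}\langle y,V_{T+1}\rangle-C/\varepsilon-\varepsilon T$.

*Proof.* We use the be-the-leader argument of [6]. Fix $\xi$ and let $z_t=\mathrm{top}(V_t-\xi)$. Optimality of $z_t$ gives
$$\langle z_{t+1},V_{t+1}-\xi\rangle\le\langle z_t,V_t-\xi\rangle+\langle z_{t+1},v_t\rangle .$$
Sum over $t$ and use $\langle z_1,-\xi\rangle\le0$. For every $y\in\mathcal Y$ this yields
$$\sum_t\langle z_{t+1},v_t\rangle\ge\langle y,V_{T+1}\rangle-\langle y,\xi\rangle .$$
Take expectations over $\xi$. We have $\mathbb E\langle y,\xi\rangle=C/\varepsilon$, and Lemma 1 gives $\mathbb E\langle z_{t+1},v_t\rangle\le(1-\kappa)h_t+\kappa\le h_t+\varepsilon$. ∎

A *period* is a block of slots $(j-1)\tau+1,\dots,\min\{j\tau,T\}$.

**Lemma 3.** *For every period $I$,*
$$\mathbb E\exp\Big(\varepsilon\sum_{t\in I}\big(h_t-\gamma_t(y_t)\big)\Big)\le e^{2\varepsilon^2|I|}.$$

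*Proof.* Renumber the slots of $I$ as $1,\dots,m$, so that $y_1\sim w_1$. Define
$$\mu_t(y)=\mathbb E\Big[e^{-\varepsilon\sum_{s<t}\gamma_s(y_s)}\mathbf 1\{y_t=y\}\Big],\qquad M_t=\prod_{s<t}\Big(1-\frac{\kappa h_s}{1+\kappa}\Big).$$
We prove by induction that
$$\mu_t(y)\le M_t\,w_t(y)\quad\text{for all }y\text{ and all }t\le m.\tag{1}$$
Equality holds at $t=1$. Assume (1) at $t$. Convexity gives $e^{-\varepsilon\gamma}\le1-\kappa\gamma$ for $\gamma\in[0,1]$, so
$$Z_t:=\sum_y\mu_t(y)e^{-\varepsilon\gamma_t(y)}\le M_t(1-\kappa h_t).\tag{2}$$
A two-draw update outputs $y$ with probability
$$\sigma_t(y)=w_t(y)\big(\gamma_t(y)+1-h_t\big).$$
Put $a=(1-\kappa)/(1+\kappa)$. For $t<m$, the mark of slot $t$ and the new draws are independent of $y_1,\dots,y_t$. Therefore
$$\mu_{t+1}(y)=a\,\mu_t(y)e^{-\varepsilon\gamma_t(y)}+\big(\kappa a\,\sigma_t(y)+\kappa\rho_t(y)\big)Z_t .$$
Apply (1) to the first term, $Z_t\le M_t$ to the second, and (2) to the third:
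$$
\begin{aligned}
\frac{\mu_{t+1}(y)}{M_t}
&\le a\,w_t(y)\big(1-\kappa\gamma_t(y)\big)+\kappa a\,w_t(y)\big(\gamma_t(y)+1-h_t\big)+\kappa\rho_t(y)(1-\kappa h_t)\\
&=(1-\kappa)\,w_t(y)\Big(1-\frac{\kappa h_t}{1+\kappa}\Big)+\kappa\rho_t(y)(1-\kappa h_t)\\
&\le\Big(1-\frac{\kappa h_t}{1+\kappa}\Big)w_{t+1}(y).
\end{aligned}
$$
The terms in $\gamma_t(y)$ cancel in the second line, and the last line uses Lemma 1. This proves (1).

By (2) at $t=m$,
$$\mathbb Ee^{-\varepsilon\sum_{s\le m}\gamma_s(y_s)}=Z_m\le M_{m+1}\le\exp\Big(-\frac{\kappa}{1+\kappa}\sum_{s\le m}h_s\Big).$$
Since $\kappa\ge\varepsilon/(1+\varepsilon)$, we have $\kappa/(1+\kappa)\ge\varepsilon/(1+2\varepsilon)\ge\varepsilon-2\varepsilon^2$. The lemma follows because $0\le h_s\le1$. ∎

**Lemma 4.** *For every $\varepsilon>0$, every $x\ge0$ and every $D$-delayed adversary, Algorithm 1 satisfies*
$$\mathbb ER\le\frac{NC}{\varepsilon}+3N\varepsilon T,\qquad \mathbb P\Big(R>\frac{N(C+x)}\varepsilon+3N\varepsilon T\Big)\le e^{-x},$$
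$$\mathbb EU\le3\varepsilon T+\frac TD,\qquad\mathbb P\Big(U>5\varepsilon T+\frac TD+x\Big)\le e^{-x}.$$

*Proof.* Fix a period. Condition on the adversary's randomness and on all marks and draws that produced the caches of earlier periods. Since $\tau\le D$, this determines every request up to the end of the period. The first cache of the period and the marks inside it use new randomness, so Lemma 3 applies conditionally. The tower property then gives
$$\mathbb E\exp\Big(\varepsilon\sum_{t=1}^T\big(h_t-\gamma_t(y_t)\big)\Big)\le e^{2\varepsilon^2T}.$$
Lemma 2 holds for every realized request sequence, so
$$R/N\le C/\varepsilon+\varepsilon T+\sum_t\big(h_t-\gamma_t(y_t)\big).$$
Thus $\mathbb Ee^{\varepsilon R/N}\le e^{C+3\varepsilon^2T}$. Jensen's and Markov's inequalities give the two bounds on $R$.

There are at most $T/\tau\le\varepsilon T+T/D$ periodic updates. The number $U'$ of other updates is binomial, with at most $T$ trials and success probability $2\kappa/(1+\kappa)\le2\varepsilon$. Hence $\mathbb EU'\le2\varepsilon T$ and $\mathbb Ee^{U'}\le e^{2(e-1)\varepsilon T}\le e^{4\varepsilon T}$. The bounds on $U$ follow. ∎

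### B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* A policy that never updates has $R_K\le NT$. So assume $8\Phi(\Lambda)+KT/D<NT$. Then $\Phi(\Lambda)<NT$, so $\Lambda(N+K)<NT$, and hence $K\Lambda\le\Phi(\Lambda)$. The choice of $\varepsilon$ gives
$$N\Lambda/\varepsilon=(N+K)\varepsilon T=\Phi(\Lambda).$$
Apply both tail bounds of Lemma 4 with $x=\Lambda$. Outside an event of probability at most $2e^{-\Lambda}\le2\delta/e<\delta$,
$$R_K\le\frac{2N\Lambda}{\varepsilon}+5(N+K)\varepsilon T+K\Lambda+\frac{KT}D\le8\Phi(\Lambda)+\frac{KT}D .$$
With the tuning for $C$, Lemma 4 gives
$$\mathbb ER_K\le NC/\varepsilon+3(N+K)\varepsilon T+KT/D=4\Phi(C)+KT/D,$$
and we use the policy that never updates if $NT$ is smaller. ∎

For the Remark, let $\gamma_t(i)\in[0,1]$ be the gain of expert $i$, and take $w_t(i)\propto\exp(\varepsilon\sum_{s<t}\gamma_s(i))$. Then $w_{t+1}\ge e^{-\varepsilon}w_t$, so the identity of Lemma 1 defines a distribution $\rho_t$. The standard bound for exponential weights,
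$$\sum_th_t\ge\max_i\sum_t\gamma_t(i)-\frac{\ln n}{\varepsilon}-\frac{\varepsilon T}{8}$$
[3, Theorem 2.2], replaces Lemma 2. A two-draw update keeps $y'$ with probability $\gamma_t(y')$. The rest of the analysis is unchanged.

*Proof of Proposition 1.* Request file 1 in every slot of the odd periods and file 2 in every slot of the even periods. The best static cache has $n\tau$ hits. By Lemma 1, the modified algorithm has $y_t\sim w_t$ for all $t$.

Let $F(d)$ be the probability under $w_t$ of caching file 1 when its count leads by $d$. Then $F$ is increasing and $F(0)=1/2$. The hit counts of the $n$ consecutive pairs of periods are i.i.d. in $[0,2\tau]$, with mean
$$\sum_{d=0}^{\tau-1}F(d)+\sum_{d=1}^{\tau}\big(1-F(d)\big)=\tau+F(0)-F(\tau)\le\tau .$$
An odd period has no internal update with probability at least $1/e$. Its hit count therefore equals each of $0$ and $\tau$ with probability at least $1/(2e)$. Periods are independent, so each pair has variance $s^2\ge\tau^2/(4e)$. Its third absolute central moment is at most $2\tau s^2$.

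By the Berry–Esseen theorem, the total number of hits is at most $n\tau-s\sqrt n/2$ with probability at least $0.3-\mathcal O(n^{-1/2})$. Since $\tau\sqrt n=\sqrt{T\tau/2}$, the claim follows. ∎

### C. Proof of Theorem 2

Uniform requests on $2C$ files are the hard instance of [2]. Stretching requests into blocks, and attacking a cache that has been observed, are standard for switching costs [1], [5].

**Lemma 5.** *Let $f_1,\dots,f_n$ be i.i.d. uniform on $\{1,\dots,2C\}$. Let $\bar y_j\in\mathcal Y$ depend only on $f_1,\dots,f_{j-1}$ and independent randomness. Put*
$$Z^*=\max_{y\in\mathcal Y}\sum_jy(f_j)-\sum_j\bar y_j(f_j).$$
*Then $\mathbb EZ^*\ge\frac14\min\{n,\sqrt{nC}\}$. For $\delta<1/64$, also $\mathbb P\big(Z^*\ge\frac1{20}\min\{n,\sqrt{n\Lambda}\}\big)>\delta$.*

*Proof.* Replacing cached files outside $\{1,\dots,2C\}$ by files inside can only add hits, so assume there are none outside. The hit indicators are then independent fair bits. Let $H$ be their sum.

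Split the files into $C$ pairs, and let $\Delta_i$ be the difference of the two request counts in pair $i$. Caching the more requested file of each pair shows that
$$Z^*\ge Z:=\tfrac12\sum_{i=1}^C|\Delta_i|+\tfrac n2-H .$$
With $s=n/C$, we have $\mathbb E\Delta_i^2=s$ and $\mathbb E\Delta_i^4\le s+3s^2$. Hölder's inequality gives
$$\mathbb E|\Delta_i|\ge s/\sqrt{1+3s}\ge\tfrac12\min\{s,\sqrt s\}.$$
Thus $\mathbb EZ\ge m/4$, where $m=\min\{n,\sqrt{nC}\}$. This is the first claim.

We also have $|Z|\le n$ and $\|Z\|_2\le C\sqrt s/2+\sqrt n/2\le\sqrt{nC}$, so $\|Z\|_2\le m$. By Cauchy–Schwarz, $m/4\le m/8+m\sqrt{\mathbb P(Z\ge m/8)}$. Hence
$$\mathbb P(Z\ge m/8)\ge1/64>\delta.\tag{3}$$

Next let $x=\ln(1/\delta)>4$ and $k=\min\{n,\lfloor x/3\rfloor\}\ge\min\{n,x\}/6$. Give each miss the sign $+1$ and each hit the sign $-1$. Split the signs into $k$ groups, each of size at least $n/(2k)$. By the Paley–Zygmund inequality and symmetry, a sum of $r$ fair signs is at least $\sqrt r/2$ with probability at least $3/32>e^{-3}$. This happens in all groups with probability greater than $e^{-3k}\ge\delta$, and then
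$$Z\ge\tfrac n2-H\ge\sqrt{nk/32}\ge\tfrac1{14}\min\{n,\sqrt{nx}\}.\tag{4}$$
Since $\max\{C,x\}\ge\Lambda/2$ and $14\sqrt2<20$, one of (3) and (4) gives the second claim. ∎

*Part (a).* Let $\ell=\min\{T,\max\{1,\lfloor K/N\rfloor\}\}$, $n=\lfloor T/\ell\rfloor$ and $W=N\ell$. Form $n$ blocks of $\ell$ slots. In every slot of block $j$, send $N$ requests for $f_j$, and send nothing outside the blocks. Let $\bar y_j$ be the cache in the first slot of block $j$.

If no update occurs between two slots of block $j$, the block yields $W\bar y_j(f_j)$ hits. Otherwise $\ell\ge2$, so $W\le K$, and the hits in the block minus the cost of its updates are at most zero. Therefore $R_K\ge WZ^*$.

We have $Wn\ge NT/2$. Moreover, either $W\ge(N+K)/3$, or $n=1$ and $W=NT$. In both cases, for every $x\ge1$,
$$W\min\{n,\sqrt{nx}\}\ge\min\{NT,\Phi(x)\}/\sqrt6 .$$
Lemma 5 now gives both bounds for the random sequence. Averaging over $f_1,\dots,f_n$ gives fixed sequences. ∎

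*Part (b).* Form $\lfloor T/(2D)\rfloor\ge T/(4D)$ windows of $2D$ slots. In the last $D$ slots of each window, the adversary knows the cache from its first slot. In those slots it sends a total of
$$m=\min\{ND,\lfloor K\rfloor\}\ge\tfrac12\min\{ND,K\}$$
requests for a file in $\{1,\dots,2C\}$ that is absent from that cache. It sends no other requests.

A window without an internal update has no hits. A window with one has at most $m\le K$ hits. So the total number of hits is at most $KU$. All requests lie among $2C$ files, so the best static cache serves at least half of them. Hence $R_K\ge mT/(8D)$. ∎

*Part (c).* Let $n=U+1$. If $T\ge2n$, put $\ell=\lfloor T/(2n)\rfloor\ge T/(4n)$. Among $2n$ disjoint blocks of $\ell$ slots, at least $n$ have no internal update. Send requests as in part (a) in $n$ of these blocks only. Lemma 5 gives
$$\mathbb ER\ge\frac{N\ell}4\min\{n,\sqrt{nC}\}\ge\frac{NT}{16}\min\{1,\sqrt{C/n}\}.$$
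If $T<2n$, use the $T$ single slots as blocks. This gives $\mathbb ER\ge\frac{NT}4\min\{1,\sqrt{C/T}\}$, which is larger than required. In both cases, averaging gives a fixed sequence. ∎

### D. Proof of Theorem 3

If $B<2\Lambda$, the upper bound exceeds $NT$ and is trivial. Otherwise run Algorithm 1 with $D=\infty$ and $\varepsilon=\min\{B/(10T),\sqrt{\Lambda/T}\}$, keeping only the first $B$ scheduled updates. By Lemma 4, an update is discarded with probability at most $e^{-B/2}\le e^{-\Lambda}$. Outside an event of total probability at most $2e^{-\Lambda}<\delta$, none is discarded and
$$R\le2N\Lambda/\varepsilon+3N\varepsilon T\le20N\Lambda T/B+5N\sqrt{\Lambda T}.$$

For the converse, Theorem 2(a) with $K=0$ gives the lower bound $\frac1{50}\min\{NT,N\sqrt{\Lambda T}\}$. Next put $u=\min\{1,\Lambda/(100B)\}$, and apply Theorem 2(a) with $K=uNT/(100B)$. Since $\Phi(\Lambda)\ge\sqrt{\Lambda NKT}\ge uNT$, some sequence gives
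$$R\ge\frac{uNT}{50}-KB=\frac{uNT}{100}$$
with probability greater than $\delta$. The larger of the two lower bounds proves the claim. ∎

### E. Proof of Theorem 4

Requests are served on arrival, but we report them to Algorithm 1 through a buffer. In each slot, the buffer adds $g_t$ and releases as much request mass as possible up to $N:=2\lambda$, splitting a request if necessary. Let $g'_t$ be the released vector and $b_t\ge0$ the remaining one, with $b_0=0$. The backlog $Q_t=\|b_t\|_1$ satisfies
$$Q_t=(Q_{t-1}+N_t-2\lambda)^+ .$$

Run Algorithm 1 on $(g'_t)$ with $D=\infty$, and let $R'$ be its regret on that sequence. The best static cache for $(g_t)$ has at most $Q_T$ more hits than the best one for $(g'_t)$. Summation by parts gives
$$\sum_{t=1}^T\langle y_t,g'_t-g_t\rangle=\sum_{t<T}\langle y_{t+1}-y_t,b_t\rangle-\langle y_T,b_T\rangle\le\sum_{t\in\mathcal S}Q_t .$$
Hence
$$R\le R'+Q_T+\sum_{t\in\mathcal S}Q_t.\tag{5}$$

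We bound the backlog by Kingman's argument [8], extending the i.i.d. arrivals beyond $T$. The increment $N_t-2\lambda$ has mean $-\lambda$ and second moment $m_2$, so
$$\mathbb EQ_t^2\le\mathbb EQ_{t-1}^2-2\lambda\,\mathbb EQ_{t-1}+m_2 .$$
Summing gives $\mathbb EQ_T\le\sqrt{Tm_2}$, and $\frac1n\sum_{t<n}\mathbb EQ_t\le m_2/(2\lambda)$ for every $n$. The variable $Q_t$ has the law of the maximum of the first $t$ partial sums of the increments and zero. So $\mathbb EQ_t$ is nondecreasing, and therefore $\mathbb EQ_t\le m_2/(2\lambda)$ for every $t$.

The schedule is independent of the arrivals. Apply Lemma 4 conditionally on the requests, and put $m=m_2+K\lambda$. By (5) and $\lambda^2\le m_2$,
$$\mathbb ER_K\le\frac{2\lambda C}\varepsilon+6\lambda\varepsilon T+3\varepsilon T\Big(K+\frac{m_2}{2\lambda}\Big)+\sqrt{Tm_2}\le\frac{2\lambda C}{\varepsilon}+\frac{8\varepsilon Tm}{\lambda}+\sqrt{Tm}.$$
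Taking $\varepsilon=\frac\lambda2\sqrt{C/(Tm)}$ gives $\mathbb ER_K\le9\sqrt{CTm}$. ∎
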